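# Anytime Detection of Non-Equilibrium Play in Unknown Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer of a multi-agent system often has a log of states, actions and rewards, and little else. We determine how long this log must be before it reveals that the agents are out of equilibrium. For stationary play in a discounted stochastic game, we construct an anytime-valid test of Nash equilibrium that uses one trajectory and no knowledge of the policies, reward functions or transitions. Its false-alarm guarantee needs no mixing assumption.

We measure a violation by the mean squared advantage $\Delta$ of the actions played, and show that nothing can be detected when $\Delta=0$. Suppose there are $S$ states and boundedly many actions per player, and that play mixes within $\theta$ effective horizons. For small $\Delta$, the minimax expected detection time is

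$$\widetilde\Theta\Big(\frac{S^{7/8}+S^{3/4}\theta^{1/4}+\theta}{\Delta}\Big).$$

When $\Delta$ and the discount factor are fixed, the exponent $7/8$ becomes $6/7$. One monitor attains these rates without knowing $\Delta$ or $\theta$. This answers a question of Gauthier, Bach and Jordan, and shows that equilibrium can be refuted before most states have been seen.

## 1 Introduction

Equilibrium is the standard account of how self-interested agents behave once they have adapted to one another. Stochastic games extend this account to settings where today's actions change tomorrow's circumstances. The account is also an empirical claim, and an auditor watching such a system should be able to find out when it is false.

Babichenko et al. (2017) studied this task for normal-form games and a fixed sample. Gauthier et al. (2026) made it sequential by betting against the equilibrium conditions. Their normal-form test requires the payoffs of actions that were not played. In a stochastic game those payoffs depend on whole trajectories that never occurred, so they instead test compliance with a policy given in advance. They leave open how to bridge these two requirements, and suggest that value estimation will be needed.

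We remove both requirements. Our monitor tests equilibrium itself, using only realized play, and we prove that its detection time is nearly minimax optimal. The result has three consequences.

First, detection can be much faster than value estimation. With the other parameters fixed, the alarm rings after $\widetilde O(S^{6/7})$ rounds, when only a vanishing fraction of the states has been visited. The dependence on the number of players is polylogarithmic.

Second, validity requires no ergodicity. This is delicate because whether a state is revisited can depend on how its first visit turned out, which biases comparisons between visits. We show that comparing across a single fixed time boundary removes the problem at a cost logarithmic in $S$.

Third, the mixing time does not multiply the detection time. Subsampling the trajectory to obtain independent data would multiply $S^{7/8}$ by the mixing time. In fact, for small violations, mixing costs only logarithmic factors until it takes about $\sqrt S$ effective horizons.

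The exponents $6/7$ and $7/8$ are due to Canonne et al. (2018), who found them for conditional independence testing with independent samples. We borrow their use of four observations per stratum, and their lower-bound scheme of three matched moments hidden among uninformative strata. The treatment of a single trajectory, of overlapping discounted returns and of the mixing time is new here. Appendix A discusses other related work.

## 2 Monitoring Unknown Stochastic Games

### 2.1 Setting and problem formulation

**Notation and setup.** There are $n$ players and a set $\mathcal S$ of $S$ states. Player $i$ has an action set $A_i$ of size at most $A$ and a reward function $r_i(s,\mathbf a)\in[0,1]$. In round $t\ge1$, the players independently draw $a_{i,t}\sim\pi_i(\cdot\mid s_t)$ and receive $r_{i,t}=r_i(s_t,\mathbf a_t)$. The game then moves to $s_{t+1}\sim P(\cdot\mid s_t,\mathbf a_t)$.

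The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$ is the effective horizon. The normalized return is

$$G_{i,t}:=(1-\gamma)\sum_{u\ge t}\gamma^{u-t}r_{i,u}\in[0,1].$$

Let $V_i(s)$ be its expectation from state $s$, and $Q_i(s,a)$ its expectation when player $i$ first plays $a$. Write $\mathrm{adv}_i(s,a):=Q_i(s,a)-V_i(s)$.

We use $a\wedge b$ for the minimum and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors.

**Hypothesis testing in stochastic games.** The null hypothesis is

$$\mathcal H_0:\quad \pi\text{ is a Nash equilibrium from the initial distribution.}$$

That is, no player can raise $\mathbb E[G_{i,1}]$ by switching to another, possibly history-dependent, strategy. The game and the initial distribution are otherwise arbitrary.

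A *monitor* is a possibly randomized stopping time $\tau$ for the log of realized states, actions and rewards. It knows $\gamma$, $\mathcal S$ and the action sets. It has *level* $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ throughout $\mathcal H_0$.

Play *mixes within $t_{\rm mix}$ rounds* if the state chain has a stationary law $\mu$ and, from every state, is within total variation distance $1/4$ of $\mu$ after $t_{\rm mix}\ge1$ steps. Put

$$\theta:=1+t_{\rm mix}/H.$$

**Definition 2.1 (Indifference gap).** For play with stationary law $\mu$,

$$\mathrm{gap}(\pi):=\max_i\sum_{s,a}\mu(s)\,\pi_i(a\mid s)\,\mathrm{adv}_i(s,a)^2 .$$

For $\Delta>0$, the alternative hypothesis is

$$\mathcal H_1(\Delta,t_{\rm mix}):\quad \text{play mixes within }t_{\rm mix}\text{ rounds and }\mathrm{gap}(\pi)\ge\Delta.$$

The initial state is again arbitrary. The gap never exceeds $1/(2H)$ (Lemma C.1).

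**What can be detected.** The gap is closely tied to profitable deviations. Start from $\mu$, and let $d'(s,a)$ be the normalized discounted occupancy of states and own actions under a deviation by player $i$. Call the deviation *$\kappa$-covered* if

$$\sum_{s,a}\frac{d'(s,a)^2}{\mu(s)\pi_i(a\mid s)}\le\kappa ,$$

with $0/0=0$. Let $\eta_\kappa$ be the supremum of the gains of $\kappa$-covered deviations.

**Proposition 2.2.**

1. Under $\mathcal H_0$, $\pi_i(a\mid s)\,\mathrm{adv}_i(s,a)=0$ for all $i$, all $a$, and every state $s$ reached with positive probability.
2. If $\mathrm{gap}(\pi)=0$ and $s_1\sim\mu$, every level-$\alpha$ monitor has $\mathbb P(\tau<\infty)\le\alpha$.
3. For every $\kappa\ge2$, $\ \mathrm{gap}(\pi)\le\eta_\kappa\le H\sqrt{\kappa\,\mathrm{gap}(\pi)}$.

The proofs for this section are in Appendix C.

### 2.2 Sequential testing via repeated visits

At equilibrium, the action a player draws in a state is uncorrelated with her subsequent return. The monitor looks for such correlations by comparing visits to the same state.

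**Scales and windows.** A *scale* is a power of two $T\ge4$ with $\gamma^T\le1/T$. Set

$$L:=\log(180\,nAST^5),\qquad \Lambda:=7L^{3/2}.$$

At scale $T$, time is cut into consecutive *epochs*, each made of four *windows* of $4T$ rounds. We number the rounds of a window from $1$. Rounds $T+1,\dots,3T$ form its *recording period*.

**Probes.** A *probe* consists of a player $i$, an action $j\in A_i$ and a rate $\rho\in\{1,\frac12,\frac14,\dots,\frac1T\}$. Within a window, define

$$X_t:=\mathbf 1\{a_{i,t}=j\},\qquad Y_t:=(1-\gamma)\sum_{u=t}^{4T}\gamma^{u-t}r_{i,u}.$$

The monitor sets $I_t=1$ when $X_t=1$. Otherwise it draws $I_t$ independently from Bernoulli$(\rho)$. This thinning balances a rare action against the others.

A *visit* to $s$ is a round with $s_t=s$ and $I_t=1$. Let $N_w(s)$ count the visits to $s$ in the recording period of window $w$. Write $(X_{w,s,h},Y_{w,s,h})$ for the values at the $h$-th of these visits.

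**Two statistics.** The first statistic examines one state at a time. With $\bar Y_{w,s}$ the average of the $Y_{w,s,h}$, let

$$U_w(s):=\sum_{h\le N_w(s)}X_{w,s,h}\,(Y_{w,s,h}-\bar Y_{w,s}).$$

The second pools weak evidence across states. For a cap $k\in\{1,2,4,\dots,T\}$, put $m_{12}(s):=k\wedge N_1(s)\wedge N_2(s)$ and

$$W_{12}(s):=\sum_{h\le m_{12}(s)}(X_{1,s,h}-X_{2,s,h})(Y_{1,s,h}-Y_{2,s,h}).$$

Define $m_{34}$ and $W_{34}$ in the same way from windows 3 and 4. Taking differences cancels the unknown policy and the unknown value. The vector $W_{12}$ serves as a bet on where the correlations lie, and $W_{34}$ settles the bet.

An epoch is *flagged* if, for some probe, either

$$|U_w(s)|>2\Lambda\sqrt{N_w(s)}\quad\text{for some }w,s,\tag{1}$$

or

$$\langle W_{12},W_{34}\rangle>2\Lambda\sqrt k\,\|W_{12}\|\quad\text{for some cap }k.\tag{2}$$

> **Algorithm 1: Equilibrium Monitoring in Unknown Stochastic Games**
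>
> Input: level $\alpha\in(0,1)$, discount factor $\gamma$, state and action sets.
>
> Start with $M_T=1$ for every scale $T$. Whenever an epoch of scale $T$ ends:
>
> 1. Check (1) and (2) for every probe.
> 2. Multiply $M_T$ by $1-T^{-1/2}+T^{1/2}\,\mathbf 1\{\text{the epoch is flagged}\}$.
> 3. If $M_T\ge T/\alpha$, reject $\mathcal H_0$ and stop.

The first $t$ rounds require $\widetilde O(nAt)$ arithmetic operations. A probe for player $i$ reads only the states and that player's own actions and rewards.

**False-alarm control.** The multipliers in step 2 are e-values, by the following lemma.

**Lemma 2.3.** Under $\mathcal H_0$, an epoch of scale $T$ is flagged with conditional probability at most $1/T$ given the past.

**Theorem 2.4.** Algorithm 1 has level $\alpha$.

**Expected detection time.** Define

$$\Phi_T:=\theta+S^{3/4}\theta^{1/4}+S^{3/4}(S\wedge T)^{1/8}.$$

**Lemma 2.5.** There are absolute constants $C_0,p_0>0$ with the following property. Assume $\mathcal H_1(\Delta,t_{\rm mix})$, and let $T$ be a power of two with

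$$T\Delta\ge C_0AL^7\Phi_T.\tag{3}$$

Then $T$ is a scale, and each of its epochs is flagged with conditional probability at least $p_0$ given the past.

Solving (3) for $T$ leads to the rate

$$R(\Delta):=\frac{\theta+S^{3/4}\theta^{1/4}}{\Delta}+\min\Big\{\frac{S^{7/8}}{\Delta},\ \frac{S^{6/7}}{\Delta^{8/7}}\Big\}.$$

**Theorem 2.6.** For every $\Delta$ and $t_{\rm mix}$, under $\mathcal H_1(\Delta,t_{\rm mix})$, Algorithm 1 satisfies

$$\mathbb E[\tau]\le C\,R(\Delta/A)\,\log^8\!\big(nR(\Delta/A)\big)\,\log(e/\alpha).$$

## 3 Limits of Monitoring

Let $\mathcal T^*(\Delta,t_{\rm mix})$ be the infimum, over level-$\alpha$ monitors, of the worst-case value of $\mathbb E[\tau]$ on $\mathcal H_1(\Delta,t_{\rm mix})$. These monitors may be tuned to $\Delta$ and $t_{\rm mix}$. The proofs for this section are in Appendix D.

**Theorem 3.1.** Let $\alpha\le1/4$, $\gamma\ge1/2$, $S\ge4$, $t_{\rm mix}\ge10H$ and $\Delta\le10^{-6}/H$. If some player has at least two actions, then

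$$\mathcal T^*(\Delta,t_{\rm mix})\ge\frac1C\left(\frac{\theta+S^{3/4}\theta^{1/4}}{\Delta}+\min\Big\{\frac{S^{7/8}}{\Delta},\ \frac{S^{6/7}}{H^{1/7}\Delta^{8/7}}\Big\}\right).$$

Each term has its own cause. The mistakes may be confined to rare, long excursions, and the monitor must wait for one. They may be spread along many corridors of states, each of which reveals nothing until it has been traversed four times. Finally, the informative states may be hidden among decoys.

**Corollary 3.2.** Fix $\alpha$ and $A$, and assume the conditions of Theorem 3.1.

1. If $H\Delta\le S^{-1/8}$, then, uniformly in $\gamma$,
$$\mathcal T^*=\widetilde\Theta\big((S^{7/8}+S^{3/4}\theta^{1/4}+\theta)/\Delta\big).$$
2. If $\gamma$ is fixed, then $\mathcal T^*=\widetilde\Theta(R(\Delta))$.
3. Fix $\gamma$, $\kappa\ge2$ and $0<\eta\le10^{-6}/H$. The minimax time to detect that $\eta_\kappa\ge\eta$ is
$$\widetilde\Theta\big(S^{6/7}+S^{3/4}t_{\rm mix}^{1/4}+t_{\rm mix}\big).$$

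Algorithm 1 attains all three rates.

**Remark 3.3.** Mixing matters even when the policies are known. Theorem 3.4 of Gauthier et al. (2026) has no mixing term because its proof takes the law of each state, given the past, to be $\mu$. That step requires independent states. Consider a symmetric two-state chain that switches with probability $\varepsilon$, with a deviation in only one state. From a stationary start, their test needs at least $1/(2\varepsilon)$ rounds on average.

## 4 Discussion

Equilibrium in a stochastic game can be monitored from realized play alone. For mixing play in its stationary regime, a violation is detectable exactly when the indifference gap is positive. The optimal detection time is governed by how often play returns to the same state four times.

**Limitations and future work.** Outside cases 1 and 2 of Corollary 3.2, the bounds can differ by a factor of up to $H^{1/7}$. We do not claim optimal dependence on $A$ or $\alpha$. The constants and logarithms are too large for direct practical use. The null is exact equilibrium in stationary strategies, and tolerating approximate equilibria is a separate problem. By Proposition 2.2, deviations to actions that are never played cannot be assessed without further information about the game.

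## Appendix A. Further Related Work

Testing whether mixed actions earn equal payoffs is an established empirical method. Walker and Wooders (2001) apply it to tennis serves, and Anderson et al. (2025) study a dynamic version. Capitaine et al. (2026) use anytime tests of a prescribed strategy to sustain cooperation in repeated games.

The closest general sequential result is that of Sethi et al. (2026). They test composite nulls for ergodic Markov chains, with optimal expected stopping time as $\alpha\to0$. Their threshold grows at least quadratically with the number of states, and their statistic requires optimizing over the null. We study fixed $\alpha$ and large state spaces.

Daskalakis et al. (2018), Cherapanamjeri and Bartlett (2019), Wolfer and Kontorovich (2020) and Fields et al. (2025) test against a known chain. Ariu et al. (2025) test the value of a known policy using a generative model.

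Two of our tools have close precedents. The union bound over the boundary state in Lemma 2.3 is a description-length argument, as used in adaptive data analysis (Dwork et al., 2015). The variance identity in Lemma C.1 goes back to Sobel (1982) and underlies sharp horizon bounds in reinforcement learning (Azar et al., 2013).

## Appendix B. Background on Martingales and Mixing

Below, $\xi_t$ is a finite sequence of $\mathcal F_{t+1}$-measurable variables with $\mathbb E[\xi_t\mid\mathcal F_t]=0$.

**Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $b$ with probability at most $1/b$.

**Azuma–Hoeffding.** Suppose $\xi_t$ lies in an $\mathcal F_t$-measurable interval of length $2|b_t|$. Then for all real $\lambda$,

$$\mathbb E\exp\Big(\lambda\sum\xi_t-\tfrac{\lambda^2}2\sum b_t^2\Big)\le1.$$

If $\sum b_t^2\le B$ surely, then $\mathbb P(|\sum\xi_t|>\sqrt{2BL})\le2e^{-L}$.

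**Freedman's inequality** (Freedman, 1975). If $|\xi_t|\le b$, then

$$\mathbb P\Big(\big|\textstyle\sum\xi_t\big|\ge x,\ \sum\mathbb E[\xi_t^2\mid\mathcal F_t]\le v\Big)\le2\exp\Big(-\dfrac{x^2}{2(v+bx/3)}\Big).$$

**Paley–Zygmund.** For $F\ge0$ with $\mathbb EF>0$ and $a\in[0,1)$, we have $\mathbb P(F>a\,\mathbb EF)\ge(1-a)^2(\mathbb EF)^2/\mathbb EF^2$.

**Mixing** (Levin and Peres, 2017, Section 4.5). After $\ell t_{\rm mix}$ or more steps, the state is within total variation distance $2^{-\ell}$ of $\mu$.

## Appendix C. Proofs for Section 2

### C.1 What can be detected

*Proof of Proposition 2.2.* By the performance difference identity (Kakade and Langford, 2002), a deviation by player $i$ gains

$$\mathbb E'\sum_{t\ge1}\gamma^{t-1}\mathrm{adv}_i(s_t,a_{i,t}),\tag{4}$$

where $\mathbb E'$ is the expectation under the deviation.

(1) Suppose $\mathrm{adv}_i(s,a)>0$ at a reachable state. Playing $a$ on first reaching $s$, and following $\pi_i$ otherwise, is profitable. So all advantages at $s$ are nonpositive. Their average under $\pi_i(\cdot\mid s)$ is zero, which gives the claim.

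(2) Let $\mathcal S_0$ be the support of $\mu$. Modify the game at each $s\in\mathcal S_0$ and each joint action in which exactly one player $i$ leaves her support. Give her reward $0$, and move to a minimizer of $V_i$ on $\mathcal S_0$. The law of the log is unchanged. Unilateral deviations now stay in $\mathcal S_0$, where all advantages are nonpositive. By (4), the modified game satisfies $\mathcal H_0$.

(3) Expression (4) equals $H\sum_{s,a}d'(s,a)\,\mathrm{adv}_i(s,a)$, so Cauchy–Schwarz gives the upper bound. For the lower bound, let the maximizing player use $\pi_i(a\mid s)(1+\mathrm{adv}_i(s,a))$ in round 1 and $\pi_i$ afterwards. She gains $\mathrm{gap}(\pi)$. The likelihood ratio of her trajectory is at most $2$, so the deviation is $2$-covered. ∎

### C.2 Concentration for overlapping returns

Fix a scale and a probe $(i,j,\rho)$, and drop the index $i$. The pair $(s_t,I_t)$ is a Markov chain. Define

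$$z(s):=\pi(j\mid s)+\rho\big(1-\pi(j\mid s)\big),\qquad p(s):=\frac{\pi(j\mid s)}{z(s)}.$$

A round in state $s$ is a visit with probability $z(s)$. At a visit, $X_t$ has mean $p(s)$. Its covariance with $G_t$ is $p(s)(1-p(s))$ times the difference between the mean returns given $X_t=1$ and $X_t=0$. This covariance equals

$$c(s)=\frac{\rho\,\pi(j\mid s)\,\mathrm{adv}(s,j)}{z(s)^2}.\tag{5}$$

Consider one window with any initial law, and let play continue after it ends. Let $\mathcal F_t$ be generated by $(s_t,I_t)$ together with all earlier states, actions and variables $I_u$. Put

$$\epsilon_t:=I_t(X_t-p(s_t)),\qquad c_t:=I_tc(s_t),\qquad \bar G_t:=\mathbb E[G_t\mid\mathcal F_t],$$

$$D_t:=(1-\gamma)r_t+\gamma\bar G_{t+1}-\bar G_t,\qquad \sigma_t^2:=\mathbb E[D_t^2\mid\mathcal F_t].$$

Both $\epsilon_t$ and $D_t$ are martingale differences bounded by $1$, and $\sigma_t^2\le1/4$.

**Lemma C.1.** We have $c_t=\mathbb E[\epsilon_tD_t\mid\mathcal F_t]$. Over any $h$ consecutive rounds,

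$$\mathbb E\sum_t c_t^2\le\tfrac14(1+2h/H).\tag{6}$$

The variable $J_t:=\sum_{u\ge t}\gamma^{2(u-t)}\sigma_u^2$ satisfies $\mathbb Ee^{2J_t}\le2$. Finally, $\mathrm{gap}(\pi)\le1/(2H)$.

*Proof.* Telescoping gives $G_t=\bar G_t+\sum_{u\ge t}\gamma^{u-t}D_u$. Hence

$$c_t=\mathbb E[\epsilon_tG_t\mid\mathcal F_t]=\mathbb E[\epsilon_tD_t\mid\mathcal F_t],$$

and $c_t^2\le\sigma_t^2$. Orthogonality of the $D_u$ gives

$$\mathbb E[J_t\mid\mathcal F_t]=\mathrm{Var}(G_t\mid\mathcal F_t)\le1/4.$$

Since $\sigma_t^2=J_t-\gamma^2J_{t+1}$ and $1-\gamma^2\le2/H$, summing expectations proves (6).

For the exponential moment we use Kac's argument. With $f_u=\gamma^{2(u-t)}\sigma_u^2$,

$$J_t^\ell\le\ell!\sum_{t\le u_1\le\dots\le u_\ell}f_{u_1}\cdots f_{u_\ell}.$$

Each tail sum from $u$ has conditional mean at most $1/4$ given $\mathcal F_u$. Conditioning successively gives $\mathbb EJ_t^\ell\le\ell!\,4^{-\ell}$, so $\mathbb Ee^{2J_t}\le2$.

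Lastly, take $\rho=1$ and a stationary start. Then $\mathrm{adv}(s_t,a_{i,t})=\mathbb E[D_t\mid\mathcal F_t,a_{i,t}]$. Its mean square is at most $\mathbb E\sigma_t^2=(1-\gamma^2)\mathbb EJ_t\le1/(2H)$. ∎

The next lemma shows that overlapping returns cost no factor of $H$. Set

$$\delta:=10T^2e^{-L}=\frac1{18\,nAST^3}.$$

**Lemma C.2.** Let $b_t\in\mathbb R$ and $g_t\in[0,1]$ be $\mathcal F_t$-measurable. Suppose that $b_t=0$ outside the recording period and that $\sum b_t^2\le B$ surely. With probability at least $1-\delta$,

$$\Big|\sum_tb_t\big(\epsilon_t(Y_t-g_t)-c_t\big)\Big|\le\Lambda\sqrt B.$$

*Proof.* We may take $B=1$. Telescoping up to round $4T$ gives

$$Y_t=\bar G_t+\sum_{u=t}^{4T}\gamma^{u-t}D_u-\gamma^{4T+1-t}\bar G_{4T+1}.$$

The last term contributes at most $\gamma^T\sum|b_t|\le\sqrt{2T}/T\le1$ to the sum in the lemma. The rest equals

$$\sum_tb_t\big(\epsilon_t(\bar G_t+D_t-g_t)-c_t\big)+\sum_{u\le4T}e_uD_u,\qquad e_u:=\sum_{t<u}\gamma^{u-t}b_t\epsilon_t.$$

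The first sum is a martingale by Lemma C.1, and $\bar G_t+D_t\in[0,1]$. By Azuma–Hoeffding, its absolute value is at most $\sqrt{2L}$ except with probability $2e^{-L}$.

For the second sum, put $v_u:=\sum_{t<u}\gamma^{2(u-t)}b_t^2\le1$. For fixed $u$, we have $\mathbb E\exp(\lambda e_u-\lambda^2v_u/2)\le1$. Averaging over $\lambda\sim\mathcal N(0,T)$, as in de la Peña et al. (2004), yields

$$\mathbb E\Big[(1+Tv_u)^{-1/2}\exp\Big(\frac{e_u^2}{2(v_u+1/T)}\Big)\Big]\le1.$$

Apply Markov's inequality to this bound and to $\mathbb Ee^{2J_t}\le2$. Except with probability $4T\sqrt{1+T}\,e^{-L}+4Te^{-2L}$, we have $e_u^2\le2L(v_u+1/T)$ for all $u\le4T$, and $J_t\le L$ throughout the recording period. On this event $|e_u|\le2\sqrt L$, and

$$\sum_{u\le4T}e_u^2\sigma_u^2\le2L\Big(\sum_tb_t^2J_t+1\Big)\le4L^2.$$

Apply Freedman's inequality to the increments $e_uD_u\mathbf 1\{|e_u|\le2\sqrt L\}$. It bounds the second sum in absolute value by $4L^{3/2}$, except with further probability $2e^{-L}$.

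The failure probabilities total at most $\delta$, and $1+\sqrt{2L}+4L^{3/2}\le\Lambda$. ∎

Below, products such as $cm_{12}$ are coordinatewise.

**Lemma C.3.**

1. In any window, with probability at least $1-4ST\delta$,
$$|U_w(s)-N_w(s)c(s)|\le2\Lambda\sqrt{N_w(s)}\quad\text{for all }s.$$
2. Let windows 1 and 2 be independent, with arbitrary initial laws. For any integer cap $k\ge1$ and fixed $v\in\mathbb R^{\mathcal S}$, with probability at least $1-2\delta$,
$$|\langle v,\,W_{12}-2cm_{12}\rangle|\le2\Lambda\sqrt k\,\|v\|.$$

*Proof.* (1) Fix $s$ and $1\le N\le2T$. Let $b_t$ indicate the first $N$ recorded visits to $s$. On the event $N_w(s)=N$,

$$U_w(s)-Nc(s)=\sum_tb_t(\epsilon_tY_t-c_t)-\bar Y_{w,s}\sum_tb_t\epsilon_t.$$

Lemma C.2 and Azuma–Hoeffding bound the two sums by $\Lambda\sqrt N$ in absolute value, each except with probability $\delta$. Since $\bar Y_{w,s}\in[0,1]$, a union bound over $s$ and $N$ proves the claim.

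(2) For a matched pair of visits to $s$, with $p=p(s)$ and $c=c(s)$,

$$(X-X')(Y-Y')-2c=\big[(X-p)(Y-Y')-c\big]+\big[(X'-p)(Y'-Y)-c\big].$$

Condition on window 2. At the $h$-th recorded visit to $s$ in window 1, set $b_t=v(s)$ and $g_t=Y_{2,s,h}$ if $h\le k\wedge N_2(s)$. Set $b_t=g_t=0$ in all other rounds. Lemma C.2 with $B=k\|v\|^2$ controls the weighted sum of the first brackets. The second brackets are handled symmetrically. ∎

### C.3 False-alarm control

*Proof of Lemma 2.3.* Fix a probe. By Proposition 2.2 and (5), $c$ vanishes on the set of reachable states, and play never leaves that set. By Lemma C.3(1), event (1) has probability at most $16ST\delta$.

For (2), fix $k$. Condition on the past through window 2 and on the first state $x$ of window 3. This fixes $W_{12}$. Write $\mathbb P_x$ for the law of a window started at $x$.

Take outcomes $\omega_3,\omega_4$ of the last two windows, and let $y$ be the first state of $\omega_4$. By the Markov property, their joint probability is $\mathbb P_x(\omega_3)\mathbb P_y(\omega_4)$ times one transition probability. Every event $\mathcal E$ concerning these windows therefore has conditional probability at most

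$$\sum_{y\text{ reachable}}(\mathbb P_x\otimes\mathbb P_y)(\mathcal E).$$

Under each product law, Lemma C.3(2) with $v=W_{12}$ bounds the probability of (2) for this cap by $2\delta$. Its actual probability is thus at most $2S\delta$.

There are at most $T$ caps and $nAT$ probes. The total probability of a flag is at most $nAT\cdot18ST\delta=1/T$. ∎

*Proof of Theorem 2.4.* By Lemma 2.3, each $M_T$ is a nonnegative supermartingale along its own epochs. Ville's inequality and a union bound give $\mathbb P(\tau<\infty)\le\sum_T\alpha/T\le\alpha$. ∎

### C.4 Counting repeated visits

Assume that play mixes within $t_{\rm mix}$ rounds. For a fixed probe, let

$$\nu(s):=\mu(s)z(s),\qquad \Gamma:=\sum_s\nu(s)c(s)^2 .$$

**Lemma C.4.** There are absolute constants $C_1,p_1>0$ with the following property. Take four independent stationary windows, and suppose that $T\Gamma\ge C_1L^6\Phi_T$. There is a deterministic cap $k$ such that, with probability at least $p_1$, either

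$$N_1(s)c(s)^2>16\Lambda^2\quad\text{for some }s,\tag{7}$$

or

$$\sum_skc(s)^2\,\mathbf 1\{N_w(s)\ge k\text{ for all }w\le4\}>20\Lambda^2\sqrt{S\wedge T}.\tag{8}$$

*Proof.* Ignore states with $\nu(s)=0$.

**Step 1: Bursts of visits.** Let $\beta(s)\in[1,T]$ be the expected number of visits to $s$ in $T$ rounds that begin with such a visit. Put

$$\lambda(s):=T\nu(s)/\beta(s),\qquad x(s):=\beta(s)c(s)^2.$$

Then $\sum_s\lambda(s)x(s)=T\Gamma$. Let $k(s)$ be the largest power of two not exceeding $\lceil\beta(s)/2\rceil$, so that $\beta(s)/4\le k(s)\le T$.

By the Markov property, the number $N$ of visits to $s$ in any $T$ consecutive rounds satisfies $\mathbb EN^2\le2\beta(s)\mathbb EN$, under any initial law. We apply Paley–Zygmund twice:

- A visit occurs in the first half of the recording period with probability at least $\lambda(s)/2$. In particular, $\lambda(s)\le2$.
- The $T$ rounds starting at the first such visit contain at least $\beta(s)/2$ visits with conditional probability at least $1/8$.

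In the other direction, rounds $T+1,\dots,4T$ contain $3T\nu(s)$ visits on average. By the strong Markov property, this average is at least $\beta(s)\mathbb P(N_w(s)\ge1)$. Therefore

$$\mathbb P\big(N_w(s)\ge k(s)\big)\ge\lambda(s)/16,\qquad\mathbb P\big(N_w(s)\ge1\big)\le3\lambda(s).\tag{9}$$

**Step 2: Choosing comparable states.** Discard the states with $\lambda(s)x(s)<1/S$. They contribute at most $1\le T\Gamma/2$. The remaining states have $\lambda(s)\in[1/(ST),2]$ and $x(s)\in[1/(2S),T]$.

Group them by $k(s)$ and by the dyadic ranges of $\lambda(s)$ and $x(s)$. There are at most $CL^3$ groups. So some group $\mathcal B$, with $k(s)=k$, $\lambda(s)\in[\lambda,2\lambda)$ and $x(s)\in[x,2x)$, satisfies

$$|\mathcal B|\lambda x\ge(C_1/C)\,L^3\Phi_T.\tag{10}$$

For $q\in\{1,4\}$, let $F_q$ count the states $s\in\mathcal B$ with $N_w(s)\ge k$ for all $w\le q$. By (9), $\mathbb EF_q\ge|\mathcal B|(\lambda/16)^q$.

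**Step 3: The second moment.** We claim that

$$\mathbb EF_q^2\le C\big(|\mathcal B|^2\lambda^{2q}+|\mathcal B|\lambda^qL\theta/x\big).\tag{11}$$

If $\lambda\ge1/8$, this follows from $F_q\le|\mathcal B|$. Assume $\lambda<1/8$, and put $t':=t_{\rm mix}\lceil\log_2(4ST)\rceil$. After a visit at time $0$, the state at each time beyond $t'$ is within $1/(4ST)$ of $\mu$ in total variation.

Start from a visit to $s\in\mathcal B$, and let $\beta'(s)$ be the expected number of visits to $s$ at times $0,\dots,t'$. Since $\lambda(s)<1/4$ and $\beta(s)\ge1$,

$$\beta(s)\le\beta'(s)+T\nu(s)+\tfrac14\le\beta'(s)+\beta(s)/2.$$

Hence $\beta'(s)c(s)^2\ge x/2$ on $\mathcal B$.

From the same start, let $\varphi(s,s')$ be the probability of a visit to $s'$ at some time in $0,\dots,t'$. Apply the strong Markov property at the first visit to each $s'$, and then (6):

$$\frac x2\sum_{s'\in\mathcal B}\varphi(s,s')\le\mathbb E\sum_{t=0}^{2t'}c_t^2\le CL\theta.\tag{12}$$

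Now suppose a recording period contains visits to both $s,s'\in\mathcal B$, with $s$ visited first. Condition on the first recorded visit to $s$. A visit to $s'$ within $t'$ rounds has probability $\varphi(s,s')$. By mixing and (9), a later recorded visit to $s'$ has probability at most $6\lambda+1/(4ST)\le7\lambda$. Adding the two possible orders,

$$\mathbb P\big(N_w(s)\ge1,\ N_w(s')\ge1\big)\le6\lambda\big(\varphi(s,s')+\varphi(s',s)+14\lambda\big).$$

This also covers $s=s'$, where $\varphi=1$. Since $\varphi\le1$, the $q$-th power of the right side is at most

$$C\lambda^q\big(\varphi(s,s')+\varphi(s',s)+\lambda^q\big).$$

The windows are independent, so summing over $s,s'$ and using (12) proves (11).

By Paley–Zygmund, there is an absolute $p_1>0$ such that

$$|\mathcal B|\lambda^qx\ge L\theta\quad\Longrightarrow\quad\mathbb P\Big(F_q\ge\tfrac12|\mathcal B|(\lambda/16)^q\Big)\ge p_1.\tag{13}$$

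**Step 4: Strong and weak bursts.** Every $s\in\mathcal B$ has $kc(s)^2\ge x/4$.

If $x>64\Lambda^2$, take $q=1$. For large $C_1$, (10) gives the premise of (13). The event $F_1\ge1$ then implies (7).

If $x\le64\Lambda^2$, take $q=4$. Using $\Lambda^2=49L^3$, $|\mathcal B|\le S$ and (10),

$$|\mathcal B|\lambda^4x=\frac{(|\mathcal B|\lambda x)^4}{(|\mathcal B|x)^3}\ge\frac{C_1^4}{C}\cdot\frac{L^3\Phi_T^4}{S^3}\ge\frac{C_1^4}{C}\,L^3\big(\theta+\sqrt{S\wedge T}\big).$$

For large $C_1$, (13) applies. On its event, the left side of (8) is at least $xF_4/4>20\Lambda^2\sqrt{S\wedge T}$. ∎

### C.5 Expected detection time

*Proof of Lemma 2.5.* Lemma C.1 gives $\Delta\le1/(2H)$. So (3) implies $T\ge C_0L^7(H+t_{\rm mix})$ and $T\ge2A/\Delta$. In particular, $\gamma^T\le e^{-T/H}\le1/T$, and $T$ is a scale.

**Step 1: Choosing a probe.** Some player $i$ and action $j$ satisfy

$$\sum_s\mu(s)\pi_i(j\mid s)\,\mathrm{adv}_i(s,j)^2\ge\Delta/A.$$

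States with $\pi_i(j\mid s)<1/T$ contribute at most $\Delta/(2A)$. Every other state has a rate $\rho$ with $\pi_i(j\mid s)\le\rho<2\pi_i(j\mid s)$. For that rate $z(s)\le2\rho$, and (5) gives

$$\nu(s)c(s)^2\ge\tfrac1{16}\,\mu(s)\pi_i(j\mid s)\,\mathrm{adv}_i(s,j)^2.$$

There are at most $CL$ rates, so some probe has $\Gamma\ge\Delta/(CAL)$. For large $C_0$, Lemma C.4 applies to this probe. Let $k$ be the cap it provides.

**Step 2: Passing to independent windows.** The statistics do not use the first $T$ rounds of any window. Given the past, the remaining parts of the four windows are jointly within total variation distance $4\cdot2^{-\lfloor T/t_{\rm mix}\rfloor}$ of independent stationary copies. We work with those copies.

Put

$$f:=cm_{12},\qquad f':=cm_{34},\qquad \zeta:=W_{12}-2f,\qquad \zeta':=W_{34}-2f'.$$

Except with probability $22ST\delta\le1/T$, the conclusion of Lemma C.3(1) holds in all four windows, and

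$$|\zeta(s)|\le2\Lambda\sqrt{m_{12}(s)}\quad\text{for all }s,$$

$$|\langle f',\zeta\rangle|\le2\Lambda\sqrt k\,\|f'\|,\qquad|\langle W_{12},\zeta'\rangle|\le2\Lambda\sqrt k\,\|W_{12}\|.$$

The first inequality follows from Lemma C.3(2), applied to every coordinate vector and every integer cap up to $k$. The other two follow from the same lemma after conditioning on the opposite pair of windows.

**Step 3: A flag must occur.** Work on this event, and suppose (1) fails. Then $N_w(s)c(s)^2\le16\Lambda^2$ for all $w,s$, so (7) fails. It also follows that

$$|f'(s)|\le4\Lambda\sqrt{m_{34}(s)},\qquad|W_{12}(s)|\le10\Lambda\sqrt{m_{12}(s)}.$$

Both $\sum_sm_{12}(s)$ and $\sum_sm_{34}(s)$ are at most $kS\wedge2T\le2k(S\wedge T)$. Expanding

$$\langle W_{12},W_{34}\rangle=4\langle f,f'\rangle+2\langle f',\zeta\rangle+\langle W_{12},\zeta'\rangle,$$

we obtain

$$\langle W_{12},W_{34}\rangle-2\Lambda\sqrt k\,\|W_{12}\|\ge4\langle f,f'\rangle-80\Lambda^2k\sqrt{S\wedge T}.$$

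Now $\langle f,f'\rangle$ is at least $k$ times the left side of (8). So (8) implies (2).

On our event, each of (7) and (8) therefore forces a flag. The flag probability is at least

$$p_1-1/T-4\cdot2^{-\lfloor T/t_{\rm mix}\rfloor},$$

which exceeds $p_0:=p_1/2$ for large $C_0$. ∎

*Proof of Theorem 2.6.* Write $R=R(\Delta/A)$. The inequality $T\ge BS^{3/4}(S\wedge T)^{1/8}$ holds whenever $T\ge BS^{7/8}\wedge B^{8/7}S^{6/7}$. So (3) holds once $T\ge CL^8R$. Since $R\ge AS^{3/4}$ and $R\ge3$, some power of two $T\le CR\log^8(nR)$ meets this condition. We may also take $T$ larger than any fixed absolute constant.

At this scale, a flag raises $\log M_T$ by between $\frac12\log T$ and $\log T$. An unflagged epoch lowers it by at most $2T^{-1/2}$. By Lemma 2.5, the conditional drift is at least $(p_0/4)\log T$ per epoch.

Let $N$ be the number of epochs until $M_T\ge T/\alpha$. Optional stopping at $N\wedge h$, followed by $h\to\infty$, gives

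$$\mathbb EN\le\frac{\log(T/\alpha)+\log T}{(p_0/4)\log T}\le C\log(e/\alpha).$$

The result follows from $\tau\le16TN$. ∎

## Appendix D. Proofs for Section 3

### D.1 Common ingredients

One player uses two actions, $\pm1$. Any further actions of hers copy $+1$ and are never played. The other players have no influence and receive constant rewards.

**Gadgets.** A gadget has states $g^0,g^+,g^-$ and parameters $u,v\in\{0,\pm\frac12\}$. At $g^0$, the player chooses $x\in\{\pm1\}$ with probability $(1+ux)/2$. The game then moves to $g^y$, $y\in\{\pm1\}$, with probability $(1+ux+vy)/(2+2ux)$. The joint law of one passage is

$$\mathbb P(x,y)=(1+ux+vy)/4.\tag{14}$$

At $g^\pm$, the game stays with probability $\gamma$ and otherwise exits. The law of the destination does not depend on the sign. A passage lasts $H+1\le3H/2$ rounds on average. The reward is $1$ at the states $g^+$ and $0$ elsewhere. Outside the states $g^0$, actions have no effect and $\pm1$ are played uniformly.

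If $uv=0$, the action at $g^0$ has no effect either. Otherwise, call the gadget *active*. Since $V(g^+)-V(g^-)=1/(1+\gamma)$, an active gadget has

$$\sum_x\pi(x\mid g^0)\,\mathrm{adv}(g^0,x)^2=\Big(\frac\gamma{1+\gamma}\Big)^2\frac{u^2v^2}{4(1-u^2)}\ge\frac1{432}.\tag{15}$$

**Priors.** Gadgets receive independent parameters, and the signs of $u$ and $v$ are independent and uniform.

- Under $\Pi_0$, $(|u|,|v|)$ is $(\frac12,0)$ or $(0,\frac12)$ with equal probability. Every resulting instance satisfies $\mathcal H_0$.
- Under $\Pi_1$, $(|u|,|v|)$ is $(0,0)$ or $(\frac12,\frac12)$ with equal probability.

Monomials with an odd exponent have mean zero, and $\mathbb Eu^2=\mathbb Ev^2=1/8$ under both priors. So the priors agree on every polynomial in $(u,v)$ of degree at most three.

**The hub.** Play starts at a hub state, and unused states lead directly to it. Suppose that $\mu(\text{hub})\ge15/16$ and that the hub is reached from every state in mean time at most $\ell(H+1)$. Then play mixes within $10\ell H$ rounds.

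To see this, note that the hub is reached by time $\lceil9\ell H\rceil\le10\ell H$ with probability at least $5/6$. From the hub, stationarity bounds the probability of being elsewhere at any given time by $(1-\mu(\text{hub}))/\mu(\text{hub})\le1/15$. The law at time $\lceil9\ell H\rceil$ and $\mu$ thus both give the hub mass at least $3/4$.

**Reduction to a fixed length.** Suppose that $\Pi_1$ gives probability at least $1/2$ to $\mathcal H_1(\Delta,t_{\rm mix})$. Suppose also that the two mixture laws of the first $T$ rounds are within total variation distance $1/8$.

Under $\Pi_1$, a level-$\alpha$ monitor then stops by time $T$ with probability at most $3/8$. Conditionally on $\mathcal H_1$, this probability is at most $3/4$. Hence $\mathcal T^*\ge T/4$.

### D.2 Proof of Theorem 3.1

It suffices to establish each of the three terms separately.

**Step 1: Rare excursions.** Use one gadget, and put

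$$\ell=\lfloor t_{\rm mix}/(10H)\rfloor,\qquad z=1000\Delta/\ell.$$

The hub leads to the gadget with probability $z$ and otherwise to itself. On exit, the gadget leads to the hub with probability $1/\ell$ and otherwise restarts.

The stationary mass outside the hub, relative to the hub, is $z\ell(H+1)\le1/15$. So play mixes within $t_{\rm mix}$ rounds. Also $\mu(g^0)=\mu(\text{hub})z\ell$, so by (15) the gap is at least $\Delta$ when the gadget is active.

The mixtures agree until the gadget is entered. This happens by time $T=1/(8z)$ with probability at most $1/8$. Thus $\mathcal T^*\ge\theta/(C\Delta)$.

**Step 2: Corridors.** Put

$$\ell=\Big\lfloor\frac{t_{\rm mix}}{10H}\wedge\frac{S-1}3\Big\rfloor,\qquad K=\Big\lfloor\frac{S-1}{3\ell}\Big\rfloor,\qquad z=\frac{1000\Delta}{\ell}.$$

Build $K$ corridors, each consisting of $\ell$ gadgets in series and ending at the hub. With probability $z$, the hub leads to a uniformly chosen corridor. Otherwise it leads to itself.

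The mixing condition holds as in Step 1. Each state $g^0$ has mass $\mu(\text{hub})z/K$. With probability at least $1/2$ under $\Pi_1$, at least half the gadgets are active. In that case

$$\mathrm{gap}(\pi)\ge\frac{15}{16}\cdot\frac{z\ell}{2}\cdot\frac1{432}\ge\Delta.$$

By (14), the likelihood of a trajectory is a parameter-free factor times one polynomial per gadget. The degree of that polynomial is at most the number of times the gadget is entered. The mixtures therefore agree on every trajectory that enters no corridor four times.

Their distance after $T$ rounds is at most $K(Tz/K)^4/24$. Taking $T=K^{3/4}/z$ gives

$$\mathcal T^*\ge S^{3/4}(\theta\wedge S)^{1/4}/(C\Delta).$$

This proves the second term when $\theta\le S$. When $\theta>S$, Step 1 already gives a larger bound.

**Step 3: Decoys.** This step follows the scheme of Canonne et al. (2018). For a small absolute constant $a>0$, put

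$$K=\Big\lfloor\frac{S-1}3\Big\rfloor,\qquad T=a\min\Big\{\frac{S^{7/8}}\Delta,\ \frac{S^{6/7}}{H^{1/7}\Delta^{8/7}}\Big\},\qquad q=\frac12\wedge\frac{T}{200HK}.$$

If $K<64$ or $T<80$, then $T\le C/\Delta$ and Step 1 suffices. Assume neither holds.

Use $K$ gadgets, all exiting to the hub. Under either prior, each gadget is independently a *decoy* with probability $q$. A decoy has $u=v=0$ and weight $1/(2T)$. Any other gadget draws its parameters as before and has weight $8000\Delta/K$. The hub has weight $1$. From the hub, the next destination is drawn in proportion to these weights.

Under $\Pi_1$, two events hold simultaneously with probability at least $5/8$:

- The total decoy weight is at most $1/(50H)$. Its mean is at most $1/(400H)$, so this fails with probability at most $1/8$.
- At least $K/8$ gadgets are active. By Chebyshev's inequality, this fails with probability at most $16/K\le1/4$.

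On these events, the total gadget weight is at most $1/(25H)$. So $\mu(\text{hub})\ge15/16$, and play mixes within $10H$ rounds. The total weight including the hub is at most $2$, so

$$\mathrm{gap}(\pi)\ge\frac{15}{16}\cdot\frac{1000\Delta}{2}\cdot\frac1{432}\ge\Delta.$$

It remains to compare the mixtures. Each draw at the hub yields either "stay" or a gadget with its passage outcome $(x,y)$. Reveal a Poisson number of independent draws, with mean $2T$ times the total weight. There are at least $T$ draws except with probability $2/T$. When there are, the first $T$ rounds can be simulated from them without knowing the parameters.

The number of "stay" draws is Poisson$(2T)$ under both priors. The data from different gadgets are independent of this number and of one another. Given the counts of all outcomes, the order of the draws is uniform. It therefore suffices to compare the gadget data.

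Put $\lambda=16000\,T\Delta/K$. Under $\Pi_b$, one gadget produces the word $(x_h,y_h)_{h\le N}$ with probability

$$\frac{4^{-N}}{N!}\Big(qe^{-1}+(1-q)e^{-\lambda}\lambda^N\,\mathbb E_{\Pi_b}\prod_{h\le N}(1+ux_h+vy_h)\Big).$$

The two expectations agree for $N\le3$ and always lie in $[0,2^N]$. For small $a$ we have $2\lambda\le1$. The $\chi^2$ divergence between the two word laws is then at most

$$\frac eq\sum_{N\ge4}\frac{(2\lambda)^{2N}}{N!}\le\frac{(2\lambda)^8}{q}.$$

KL divergence is at most $\chi^2$ divergence and adds over independent gadgets. The total KL divergence is therefore at most

$$\frac{K(2\lambda)^8}q\le C\Big(\frac{T^8\Delta^8}{S^7}+\frac{HT^7\Delta^8}{S^6}\Big)\le Ca^7.$$

Choose $a$ so that this is at most $1/200$. By Pinsker's inequality, the trajectory mixtures are within $1/20+4/T\le1/8$. Hence $\mathcal T^*\ge T/4$, which completes the proof. ∎

### D.3 Proof of Corollary 3.2

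We have $R(\Delta/A)\le A^{8/7}R(\Delta)$. If $H\Delta\le S^{-1/8}$, the minimum in $R(\Delta)$ and the minimum in Theorem 3.1 both equal $S^{7/8}/\Delta$. If $\gamma$ is fixed, the factor $H^{1/7}$ is a constant. Theorems 2.4, 2.6 and 3.1 now give parts 1 and 2.

For part 3, Proposition 2.2 gives

$$\mathrm{gap}(\pi)\ge\eta\ \Longrightarrow\ \eta_\kappa\ge\eta\ \Longrightarrow\ \mathrm{gap}(\pi)\ge\frac{\eta^2}{\kappa H^2}.$$

Apply part 2 at these two fixed values of $\Delta$. ∎
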